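# Gradient Descent for a Sigmoid Perceptron: A Generic Obstruction to Embedding in a Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether gradient descent for a perceptron, with a small constant step, is the time-one map of any continuous flow. We consider bias-free perceptrons with at least four inputs, one hidden layer of at least two analytic sigmoid neurons, a linear output, and the square criterial function. For an open and dense set of learning sequences (of arbitrary finite length, in a Wasserstein metric), the answer is negative for all sufficiently small steps outside a countable set. The same holds for every iterate, and the obstruction lies in a ball on which the learning map is a diffeomorphism onto its image. It consists of two topologically defined clocks on a saddle connection. A flow would have to follow both, and generically they disagree.

**Keywords** Topological conjugacy · Embedding in a flow · Saddle connection · Perceptron learning process · Gradient descent · Modified equation

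**Mathematics Subject Classification** Primary 37C15 · 37M99 · 68T07 · Secondary 37C20 · 37C29

## 1 Introduction

The training of a perceptron is commonly analyzed by replacing the iterative process with a flow. Li (1999) proved that, for a Morse–Smale gradient-like flow on a compact manifold and large $m$, the $m$th iterate of the Euler map with step $T/m$ is topologically conjugate to the time-$T$ map. Bielecki and Ombach (2011) deduced that a compactified learning process is generically stable under numerics. Their genericity refers to the space of all gradient vector fields, whereas the user of a perceptron chooses only the learning sequence.

If gradient descent failed to reproduce the gradient flow, one would look for a better flow. Backward error analysis supplies one, which for analytic potentials matches a single step up to an exponentially small error (Hairer and Lubich 1997). Its first correction is the modified loss of Barrett and Dherin (2021). This suggests the weakest form of the stability problem: *for a typical learning sequence and a small step, is gradient descent conjugate to the time-one map of any continuous flow at all?*

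Theorem 3.1 gives a negative answer for bias-free perceptrons with one hidden sigmoid layer and a linear output. It requires at least four inputs and two hidden neurons, and it excludes a countable set of steps. The flow is not required to be smooth, gradient, symmetric, or close to the gradient flow.

Other obstructions to embedding are known. A $C^1$-generic diffeomorphism is not the time-one map of a smooth flow (Palis 1974), and some Morse–Smale diffeomorphisms embed in no topological flow (see Grines et al. 2018). A discretization can split a homoclinic loop (Fiedler and Scheurle 1996), and gradient descent with large steps can be periodic or chaotic (see Hofmann 2026). These results do not decide our question, since the maps considered here are very special and have neither homoclinic orbits nor cycles.

Several of our ingredients come from earlier work. The critical points with coinciding neurons, and the matrix governing their splitting, are due to Fukumizu and Amari (2000); for the corresponding invariant subspaces see Şimşek et al. (2021). The persistence of nontransversal connections under symmetry is a standard fact of equivariant dynamics (Field 1980). Palis (1978) extracted topological invariants from long passages near such a connection, and Newhouse et al. (1983) showed that these passages make conjugacies rigid. Our contribution is to obtain two rigid time coordinates on the same connection, and to show that they disagree for generic data, even though they agree for the gradient flow.

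Section 2 collects the tools, Sect. 3 contains the theorem and its proof, and Sect. 4 draws consequences.

## 2 Mathematical Foundations

### 2.1 Continuous-Time Models

The following definition does not depend on a choice of compactification.

**Definition 2.1** Let $\psi:\mathbb R^n\to\mathbb R^n$ be continuous, $\mathcal B\subset\mathbb R^n$ an open ball, and $m\ge1$. A *continuous-time model* of $\psi^m$ on $\mathcal B$ is a continuous semiflow $(\Phi^t)_{t\ge0}$, on a metrizable space containing $\mathcal B$ as an open subspace, such that
$$\Phi^1(w)=\psi^m(w)\quad\text{whenever } w,\psi(w),\dots,\psi^m(w)\in\mathcal B .$$

*Remark 1* Suppose that this restriction of $\psi^m$ extends to a map of a manifold which is topologically conjugate to the time-$T$ map of a continuous flow. Transporting the flow by the conjugacy and rescaling time gives a continuous-time model.

**Definition 2.2** A property is *generic* in a topological space if it holds on an open and dense subset.

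### 2.2 Dynamics Near a Fixed Point

We use the following case of a theorem of Takens (1971); see also Dragičević et al. (2023).

**Theorem 2.3** *Let $F$ be a $C^\infty$ local diffeomorphism with a fixed point $p$, and let $DF(p)$ be diagonalizable with positive eigenvalues. Let $\kappa_1,\dots,\kappa_l$ be the eigenvalues other than $1$. Assume that no product $\prod\kappa_i^{n_i}$, with integers $n_i\ge0$ and $\sum n_i\ge2$, equals $1$ or one of the $\kappa_i$. Then in suitable $C^2$ coordinates centered at $p$,*
$$F(\xi,\zeta)=(F_c(\xi),A(\xi)\zeta),$$
*where $\xi$ is the central variable, $\zeta$ is the hyperbolic variable, and $A(\xi)$ is linear.*

*Remark 2* We take the derivative of the chart at $p$ to be the identity. If $p$ lies on a manifold of fixed points of the central dimension, then $F_c=\mathrm{id}$, because nearby fixed points have $\zeta=0$. In that case a $\xi$-dependent linear change of $\zeta$, built from spectral projections, makes $A(\xi)$ preserve every eigenspace of $A(0)$.

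**Lemma 2.4** *Let $L,L_1,L_2,\dots$ be matrices such that, in an operator norm, $\|L\|\le1$ and $\|L_i-L\|\le C\vartheta^i$ with $\vartheta<1$. Assume that $L^n\to\Pi$. Then $L_1\cdots L_n\Pi$ converges geometrically, with bounds depending only on $C$ and $\vartheta$. The limit is $\Pi+O(C)$ as $C\to0$, and $L_1\cdots L_n$ has the same limit.*

*Proof* All products of consecutive factors are bounded by $\prod(1+C\vartheta^i)$. Telescoping gives $L_{i+1}\cdots L_n=L^{n-i}+O(C\vartheta^i)$, uniformly in $n\ge i$. Since $L\Pi=\Pi$, the assertions follow. □

## 3 Learning Process of a Perceptron

Consider a perceptron with $d$ inputs and $k$ hidden neurons, and put $D=d+1$. Its weights are $w=(\theta_1,\dots,\theta_k)$, where $\theta_i=(a_i,u_i)\in\mathbb R\times\mathbb R^d$. A learning sequence $\mathcal L=((x_j,z_j))_{j=1}^J$ in $\mathbb R^d\times\mathbb R$ defines the criterial function and the gradient descent map
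$$E_{\mathcal L}(w)=\frac1{2J}\sum_{j=1}^J\Big(\sum_{i=1}^ka_i\sigma(u_i\cdot x_j)-z_j\Big)^2,\qquad \psi_h=\mathrm{id}-h\nabla E_{\mathcal L}.$$

We call $\sigma$ an *analytic sigmoid* if:

1. it is real analytic on $\mathbb R$, and $\sigma^{(n)}(0)\ne0$ for every odd $n$;
2. it has finite limits at $\pm\infty$, not both zero;
3. $t\sigma'(t)\to0$ and $t^2\sigma''(t)\to0$ as $|t|\to\infty$, and $\sigma'''$ is bounded.

Examples are $\tanh$, the logistic function, $\arctan$ and $\operatorname{erf}$.

We identify a learning sequence with its empirical measure. Let $\mathfrak L$ be the space of learning sequences of all finite lengths, with the Wasserstein metric of order four. Convergence in this metric is weak convergence together with uniform integrability of fourth moments (Villani 2009, Chap. 6). On a ball of weights, the squared error and its derivatives up to order three are bounded by $C(1+|x|+|z|)^4$. Hence $E_{\mathcal L}$ depends continuously on $\mathcal L$ in the $C^3$ norm on every ball.

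**Theorem 3.1** *Let $d\ge4$, $k\ge2$, and let $\sigma$ be an analytic sigmoid. There is an open and dense set $\mathcal O\subset\mathfrak L$ with the following property. For each $\mathcal L\in\mathcal O$ there are an open ball $\mathcal B\subset\mathbb R^{kD}$, a number $h_0>0$ and a countable set $\mathcal H$ such that, for every $h\in(0,h_0)\setminus\mathcal H$:*

1. *$\psi_h$ maps $\mathcal B$ diffeomorphically onto its image;*
2. *no iterate $\psi_h^m$, $m\ge1$, has a continuous-time model on $\mathcal B$.*

We need an approximation lemma, proved by the familiar argument of Leshno et al. (1993).

**Lemma 3.2** *Every odd $C^\infty$ function on $\mathbb R^d$ can be approximated, in the $C^3$ norm on any ball, by linear combinations of the functions $u\mapsto\sigma(u\cdot x)$.*

*Proof* On a ball centered at zero, approximate by a polynomial and take its odd part. This is a combination of powers $(u\cdot x)^n$ with $n$ odd. Finally, $\sigma^{(n)}(0)(u\cdot x)^n=\partial_t^n\sigma(tu\cdot x)|_{t=0}$ is a $C^3$ limit of difference quotients. □

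*Proof of Theorem 3.1*

### Step 1. Coinciding Neurons

Let $\mathcal E$ be the linear space of potentials
$$E(w)=\tfrac12\sum_{i,l}a_ia_lK(u_i,u_l)-\sum_ia_ig(u_i)+\mathrm{const},$$
where $K$ and $g$ are $C^\infty$ and $K$ is symmetric. We write $\psi_h=\mathrm{id}-h\nabla E$ for these potentials too. A finitely supported positive measure $\pi$ on the examples gives such a potential, with
$$K_\pi(u,u')=\int\sigma(u\cdot x)\sigma(u'\cdot x)\,d\pi,\qquad g_\pi(u)=\int z\,\sigma(u\cdot x)\,d\pi .$$

Identify the diagonal $\mathcal D=\{\theta_1=\dots=\theta_k\}$ with $\mathbb R^D$. Its orthogonal complement is $\mathbb R^D\otimes Y$, where $Y=\{y\in\mathbb R^k:\sum y_i=0\}$. Let $G(u)$ be the matrix $\partial^2K/\partial u\,\partial u'$ at $(u,u)$, and put
$$V(a,u)=\tfrac12ka^2K(u,u)-ag(u),\qquad B(a,u)=\nabla_u^2V(a,u)-ka^2G(u).$$

The gradient of $E$ with respect to $\theta_i$ is the gradient at $\theta_i$ of the function
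$$(a,u)\mapsto a\Big(\sum_la_lK(u,u_l)-g(u)\Big),\tag{1}$$
in which the $\theta_l$ are held fixed. At a point of $\mathcal D$, a displacement in $\mathbb R^D\otimes Y$ does not change (1) to first order. Therefore $\psi_h$ restricts on $\mathcal D$ to $f=\mathrm{id}-h\nabla V$, and at points of $\mathcal D$ with $a\ne0$,
$$D\psi_h=Df\oplus(M\otimes\mathrm{id}_Y),\qquad M=I-hN,\qquad N=\begin{pmatrix}0&a^{-1}\nabla_uV^{\mathsf T}\\ a^{-1}\nabla_uV&B\end{pmatrix}.\tag{2}$$

At a critical point $(a,u)$ of $V$ with $a\neq0$ we have $N=0\oplus B$. By (1), such a point lies on a $(k-1)$-dimensional plane of fixed points,
$$\Big\{((a_1,u),\dots,(a_k,u)):\ \sum a_i=ka\Big\}.\tag{3}$$

**Definition 3.3** A potential, or a measure defining it, is *admissible* if there is a set $\mathcal C=[a',a'']\times\Omega$, with $0\notin[a',a'']$ and $\Omega$ a closed ball not containing $0$, such that:

- **(A1)** $K(u,u)>0$ on $\Omega$. The function $V$ has exactly three critical points in $\mathcal C$, all interior and nondegenerate: a saddle $p$ of index one and two minima $q_\pm$. Moreover, $V>V(p)$ on $\partial\mathcal C$.
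- **(A2)** $B(p)$ has one negative and $d-1$ positive eigenvalues, and $B(q_\pm)$ are negative definite. All three matrices have simple spectra.
- **(A3)** Every positive eigenvalue of $\nabla^2V(p)$ exceeds every eigenvalue of $B(p)$.

These conditions are $C^2$-open, and they are invariant under multiplication of $E$ by a positive constant.

### Step 2. Density of Admissible Sequences

**Lemma 3.4** *Admissible learning sequences are dense in $\mathfrak L$.*

*Proof* We work where the given examples saturate the neurons, so that a small fraction of new examples controls the potential.

*The saturated region.* Let $\pi\in\mathfrak L$. After a small change, its inputs are nonzero. Choose a closed ball $\Omega$ on which no $u\cdot x_j$ vanishes, and put $\sigma_j=\lim_{R\to\infty}\sigma(Ru\cdot x_j)$ for $u\in\Omega$. Replacing $\Omega$ by $-\Omega$ and slightly changing one label if necessary, we have
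$$K_\infty=\frac1J\sum\sigma_j^2>0,\qquad g_\infty=\frac1J\sum z_j\sigma_j\ne0 .$$
Put $a_0=g_\infty/(kK_\infty)$. For any measure, a subscript $R$ will mean that its inputs are multiplied by $R$. By the assumptions on $\sigma$, the pair $(K_{\pi_R},g_{\pi_R})$ tends to $(K_\infty,g_\infty)$ in $C^2$ over $\Omega$.

*The new examples.* Let $K_0$ be the kernel of the $d$ examples with unit masses and zero labels whose inputs are $\delta$ times the coordinate vectors. For small $\delta>0$, its matrix $G_0$ is diagonal and positive definite on $\Omega$.

Choose a smooth double-well function $V_0$ on $\Omega$. Its only critical points are an interior saddle $\bar u$ of index one and two interior minima $\bar u_\pm$, all nondegenerate, and $V_0>V_0(\bar u)$ on $\partial\Omega$. By composing with a diffeomorphism of $\Omega$ that fixes these points, we may prescribe any nondegenerate Hessians with these indices. Take
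$$\nabla^2V_0(\bar u)=ka_0^2G_0(\bar u)+\operatorname{diag}(-C,\varepsilon,2\varepsilon,\dots,(d-1)\varepsilon),$$
with $C$ large and $\varepsilon>0$ small. Take $\nabla^2V_0(\bar u_\pm)$ small, positive definite and in general position. Then $V_0$ and $\nabla^2V_0-ka_0^2G_0$ satisfy the analogues of (A1)–(A3) on $\Omega$.

Define $g_0$ by $V_0(u)=\frac12ka_0^2K_0(u,u)-a_0g_0(u)$. Since $\Omega\cap(-\Omega)=\emptyset$, it extends to an odd smooth function. Lemma 3.2 approximates it by a sum $\sum_l\zeta_l\sigma(u\cdot x_l')$. To the $d$ examples above add the examples $(x_l',\zeta_l/t)$, each with a small rational mass $t>0$. The resulting measure $\pi'$ has $(K_{\pi'},g_{\pi'})$ as close to $(K_0,g_0)$ as we wish. Thus $V_{\pi'}(a_0,\cdot)$ and $B_{\pi'}(a_0,\cdot)$ retain the properties just arranged. Fix this $\pi'$.

*Mixing.* For a large integer $n$, the pair $(nK_\infty+K_{\pi'},\,ng_\infty+g_{\pi'})$ has
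$$V=\tfrac12nkK_\infty(a-a_0)^2+V_{\pi'}+\mathrm{const},\qquad B=B_{\pi'}.$$
The minimizer of $V$ in $a$ is $a_0+O(1/n)$ in $C^2(\Omega)$. Up to a constant, the minimal value tends to $V_{\pi'}(a_0,\cdot)$ in $C^2(\Omega)$. At each critical point, one eigenvalue of $\nabla^2V$ tends to $+\infty$, and the others tend to those of $\nabla_u^2V_{\pi'}(a_0,\cdot)$. Hence this potential is admissible for large $n$, with a fixed interval around $a_0$. By openness, $n\pi_R+\pi'$ is admissible for some $R=R(n)\ge1$.

Dividing all inputs by $R$ preserves admissibility, with $R\Omega$ in place of $\Omega$. Conditions (A1) and (A2) are clear, since $B$ is multiplied by $R^{-2}$. Let $\alpha>0$ be the largest eigenvalue of $B(p)$. Condition (A3) says that $\nabla^2V(p)-\alpha I$ is positive definite on a hyperplane. With $T_R=\operatorname{diag}(1,R^{-1}I_d)$, it persists because
$$T_R\nabla^2V(p)T_R-R^{-2}\alpha I\ \ge\ T_R\big(\nabla^2V(p)-\alpha I\big)T_R .$$

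Thus $n\pi+\pi'_{1/R}$ is admissible. Its masses are rational, so after normalization it is a learning sequence. The measures $\pi'_{1/R}$ have fixed mass and uniformly bounded supports. These learning sequences therefore tend to $\pi$ as $n\to\infty$. □

### Step 3. Two Clocks on a Saddle Connection

Fix an admissible $E_*$ and a ball $\mathcal B$ containing $\mathcal C\subset\mathcal D$. Choose $h_0>0$ and a small convex $C^3(\overline{\mathcal B})$-open neighborhood $\mathcal N\subset\mathcal E$ of $E_*$ so that, for $E\in\mathcal N$ and $0<h<2h_0$:

- $E$ is admissible with the same $\mathcal C$;
- $h\|\nabla^2E\|\le\frac12$ on $\mathcal B$;
- the distance from $\{\theta\in\mathcal C:V(\theta)\le V(p)\}$ to $\partial\mathcal C$ exceeds $h\max_{\mathcal C}|\nabla V|$.

Then $\psi_h$ is a diffeomorphism of $\mathcal B$ onto its image. The sublevel set is mapped into itself by $f$, and $V\circ f\le V-\frac h2|\nabla V|^2$ on it.

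Let $\lambda>1$ be the unstable eigenvalue of $Df(p)$, with unit eigenvector $e_0$. For small $s$ the limit
$$\gamma(s)=\lim_{n\to\infty}f^n(p+\lambda^{-n}se_0)=p+se_0+O(s^2)$$
exists, since consecutive terms differ by $O(s^2(\lambda+\varepsilon)^n\lambda^{-2n})$ with $\varepsilon$ small. The relation $\gamma(\lambda s)=f(\gamma(s))$ extends $\gamma$ to an injective immersion of $(0,\infty)$ into $\{V<V(p)\}\cap\mathcal C$. Each orbit on this curve converges to $q_+$ or $q_-$. Both alternatives are open in $(E,h,s)$, so by connectedness the same one always occurs. Call the limit $q$, and put $\Gamma=\gamma((0,\infty))$.

By (A2), the eigenvalues of $M(p)$ and $M(q)$ are, respectively,
$$\mu_1>\mu_2=1>\mu_3>\dots>\mu_D>0,\qquad \nu_1>\dots>\nu_d>\nu_D=1 .$$
Since $d\ge4$, we have $\mu_j<1<\nu_j$ for both $j=3$ and $j=4$. Let $(e_i)$ and $(e_i')$ be corresponding orthonormal eigenbases. These, and $e_0$, are chosen continuously in $E$.

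Write $M[s]=M(\gamma(s))$, and define
$$\omega_j(s)=\lim_{n\to\infty}\frac{\bigwedge^j\big(M[\lambda^{-1}s]\cdots M[\lambda^{-n}s]\big)\,e_1\wedge\dots\wedge e_j}{(\mu_1\cdots\mu_j)^n},$$
$$\eta_j(s)=\lim_{n\to\infty}\frac{\bigwedge^j\big(M[s]\cdots M[\lambda^{n-1}s]\big)\,e_1'\wedge\dots\wedge e_j'}{(\nu_1\cdots\nu_j)^n}.$$
The limits exist by Lemma 2.4. They tend to $e_1\wedge\dots\wedge e_j$ as $s\to0$ and to $e_1'\wedge\dots\wedge e_j'$ as $s\to\infty$, respectively. They also satisfy
$$\textstyle\bigwedge^jM[s]\,\omega_j(s)=\mu_1\cdots\mu_j\,\omega_j(\lambda s),\qquad \bigwedge^jM[s]\,\eta_j(\lambda s)=\nu_1\cdots\nu_j\,\eta_j(s).\tag{4}$$
In particular, they are nonzero decomposable multivectors.

Let $U_j(s)$ be the subspace represented by $\omega_j(s)$, and let $S_j(s)$ be the orthogonal complement of the subspace represented by $\eta_j(s)$. Then $U_{j-1}\subset U_j$ and $S_j\subset S_{j-1}$. Since $M$ is symmetric, both families are invariant under $M$. Put
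$$\Delta_j=\langle\omega_j,\eta_j\rangle,$$
so that $\Delta_j\ne0$ exactly when $\mathbb R^D=U_j\oplus S_j$. Where $\Delta_2\Delta_3\Delta_4\ne0$, define
$$c_j=\frac{\Delta_j}{\Delta_{j-1}},\qquad \tau_j=\frac{\log|c_j|}{\log(\nu_j/\mu_j)},\qquad j=3,4 .$$
By (4),
$$\tau_j(\lambda s)=\tau_j(s)+1.\tag{5}$$
Thus $\tau_3$ and $\tau_4$ are clocks, each advancing by one in a learning step. With primes denoting derivatives in $s$, set
$$W=(\Delta_2\Delta_3\Delta_4)^4(\tau_3'\tau_4''-\tau_3''\tau_4').$$

**Lemma 3.5** *The $\Delta_j$ are continuous on $\mathcal N\times(0,2h_0)\times(0,\infty)$. If $E$ ranges over a finite-dimensional affine family of real analytic potentials, then the $\Delta_j$ are analytic in $(E,h,s)$, and $W$ extends to an analytic function vanishing wherever $\Delta_2\Delta_3\Delta_4$ does. For analytic $E$ and fixed $h$, we have $W\not\equiv0$ if and only if $\tau_3-\tau_4$ takes at least two values.*

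*Proof* The orbits approach $p$ and $q$ geometrically, locally uniformly in the parameters, and $M$ is Lipschitz. Hence the limits defining $\gamma,\omega_j,\eta_j$ are locally uniform.

In an analytic family, the same estimates hold in a complex neighborhood of each real parameter. Indeed, the normalized exterior powers of $M(p)$ and $M(q)$ are diagonal in holomorphic eigenbases, with one entry equal to $1$ and the others of modulus less than $1$. This proves analyticity. The cube of $\Delta_2\Delta_3\Delta_4$ already clears the denominators in $W$, which gives the assertion about its extension.

If $W\not\equiv0$, then $\tau_3-\tau_4$ is clearly nonconstant. Conversely, suppose that $W\equiv0$ and that the clocks are defined somewhere. The meromorphic functions $\tau_3',\tau_4'$ have zero Wronskian. So some nontrivial combination $b_3\tau_3+b_4\tau_4$ is locally constant off a discrete set. Near a point $s_*$ of that set, it equals $b\log|s-s_*|$ plus an analytic function. Thus $b=0$, and the combination is globally constant. By (5), $b_3+b_4=0$. □

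### Step 4. Rigidity of the Clocks

Call $h$ *nonresonant* for $E$ if $\psi_h$ satisfies the hypotheses of Theorem 2.3 at $p$ and $q$, and $\log\mu_j/\log\nu_j$ is irrational for $j=3,4$. The eigenvalues other than $1$ are polynomials of degree one in $h$. Comparing degrees shows that each forbidden relation is a nontrivial polynomial equation. Hence only countably many $h$ are resonant.

**Lemma 3.6** *Let $E\in\mathcal N$ be analytic, let $h\in(0,2h_0)$ be nonresonant, and suppose that $W(s_0)\ne0$ for some $s_0$. Then no iterate $F=\psi_h^m$ has a continuous-time model on $\mathcal B$.*

*Proof* Let $\mathcal K$ be a compact neighborhood of $\overline\Gamma$ with $\psi_h^i(\mathcal K)\subset\mathcal B$ for $0\le i\le m$. We prove the following statement.

$(*)$ *Every continuous map $H:\mathcal K\to\mathbb R^{kD}$ that is sufficiently close to the identity and commutes with $F$ on $\mathcal K\cap F^{-1}(\mathcal K)$ fixes $\gamma(s_0)$.*

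This suffices. If $\Phi$ were a model, $(*)$ would apply to $\Phi^t$ for all small $t$. Then $\Phi^1$ would fix $\gamma(s_0)$, whereas $F$ does not.

*(a) Coordinates.* By Theorem 2.3, Remark 2 and (3), there are charts $\chi_p,\chi_q$ on small neighborhoods $O_p,O_q\subset\mathcal K$ of $p,q$ in which $F$ has normal forms $F_p,F_q$ of the type $(\xi,\zeta)\mapsto(\xi,A(\xi)\zeta)$.

Choose a compact interval $I_0$ around $s_0$ on which neither $W$ nor a chosen one of $\tau_3',\tau_4'$ vanishes. Put $\Gamma_0=\gamma(I_0)$. Choose $l$ such that $F^{-n}\Gamma_0\subset O_p$ and $F^n\Gamma_0\subset O_q$ for $n\ge l$. Near $\Gamma_0$ define
$$P=F_p^l\circ\chi_p\circ F^{-l},\qquad Q=F_q^{-l}\circ\chi_q\circ F^l .$$

Fix $j\in\{3,4\}$, and put $\mu=\mu_j^m$, $\nu=\nu_j^m$. Let $X_p^+,X_p^0,X_p^-$ be the spectral subspaces of $DF(p)$ for eigenvalues greater than, equal to, and less than $\mu$. Define $X_q^+,X_q^0,X_q^-$ likewise, using $DF(q)$ and $\nu$. By (2), (A1) and (A3),
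$$X_p^+=\mathbb Re_0\oplus(\langle e_1,\dots,e_{j-1}\rangle\otimes Y),\qquad X_p^0=e_j\otimes Y,$$
$$X_q^-=\mathcal D\oplus(\langle e'_{j+1},\dots,e'_D\rangle\otimes Y),\qquad X_q^0=e'_j\otimes Y .$$
For a point $x$ of either chart, let $[x]\in Y$ denote its component in $X_p^0$ or $X_q^0$, as appropriate.

For $s\in I_0$, let $v=v(s)\in U_j\cap S_{j-1}$ be the vector with $\omega_j=\omega_{j-1}\wedge v$. Then
$$\mathbb R^D=U_{j-1}\oplus\mathbb Rv\oplus S_j.\tag{6}$$
We claim that at $\gamma(s)$, for every $y\in Y$,
$$\begin{aligned}DP^{-1}(X_p^+)&=\mathbb R\gamma'\oplus(U_{j-1}\otimes Y),& DP(v\otimes y)&\in e_j\otimes y+X_p^+,\\ DQ^{-1}(X_q^-)&=\mathcal D\oplus(S_j\otimes Y),& DQ(v\otimes y)&\in c_j(s)\,e_j'\otimes y+X_q^-.\end{aligned}\tag{7}$$

In the chart at $p$, the backward orbit of $\gamma(s)$ has only unstable coordinates. Along it, $DF_p-DF(p)$ therefore takes values in $X_p^+$. So a component of a tangent vector with eigenvalue $\kappa\le\mu$ is multiplied by exactly $\kappa^{-1}$ at each backward step.

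The invariant spaces $\mathbb R\gamma'\oplus(U_{j-1}\otimes Y)$ converge to $X_p^+$ in backward time. Their vectors thus have backward iterates of size $o(\mu^{-n})$, and can have no such components. Comparing dimensions gives the first identity. By (4), modulo these spaces,
$$DF^{-n}(v\otimes y)\equiv\mu^{-n}(e_j+o(1))\otimes y .$$
This completes the first line of (7).

For the second line, write $\eta_j=\eta_{j-1}\wedge v^*$ with $v^*\in S_{j-1}$. Then $v^*\perp S_j$, $v^*(s)\to e_j'$ as $s\to\infty$, and $\langle v^*,v\rangle=\Delta_j/\Delta_{j-1}=c_j$. By (4), the functional $\langle v^*,\cdot\rangle$ on $S_{j-1}$ is multiplied by $\nu_j$ at each step of $\psi_h$. Hence, modulo $S_j\otimes Y$,
$$DF^n(v\otimes y)\equiv\nu^n(c_j(s)e_j'+o(1))\otimes y .$$
The preceding argument, applied in forward time, now proves the second line.

The map $w\mapsto(P(w)\bmod X_p^+,\ Q(w)\bmod X_q^-)$ vanishes on $\Gamma_0$. By (6) and (7), its derivative there has kernel $\mathbb R\gamma'$. Consequently, on a compact neighborhood $O$ of $\gamma(s_0)$,
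$$\operatorname{dist}(w,\Gamma_0)\le C\big(\operatorname{dist}(P(w),X_p^+)+\operatorname{dist}(Q(w),X_q^-)\big).\tag{8}$$

*(b) A relation for long passages.* A *passage with data* $(x,x',\rho)$, where $0<\rho<\infty$, is a sequence $w_i\in O$ such that
$$P(w_i)=F_p^{n_i}(x_i),\qquad Q(w_i)=F_q^{-n_i'}(x_i').$$
Here $x_i\to x$ and $x_i'\to x'$ in the two charts, $n_i,n_i'\to\infty$, and $\mu^{n_i}\nu^{n_i'}\to\rho$. We show that every accumulation point of a passage is a point $\gamma(s)\in\Gamma_0$ with
$$[x']=\rho\,c_j(s)\,[x].\tag{9}$$

The ratio $n_i'/n_i$ has a positive limit. By (8), $\operatorname{dist}(w_i,\Gamma_0)$ is exponentially small in $n_i$. So are the central coordinates of $P(w_i)$ and $Q(w_i)$, since they vanish on $\Gamma_0$. At $p$, it follows that $A(\xi_i)^{n_i}$ is $\mu^{n_i}(I+o(1))$ on $X_p^0$ and $o(\mu^{n_i})$ on $X_p^-$. With the corresponding estimates at $q$, we get
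$$P(w_i)\equiv\mu^{n_i}\big(e_j\otimes[x]+o(1)\big)\pmod{X_p^+},$$
$$Q(w_i)\equiv\mu^{n_i}\big(\rho^{-1}e_j'\otimes[x']+o(1)\big)\pmod{X_q^-}.$$

Using (8) again, write $w_i=\gamma(s_i)+\mu^{n_i}r_i$ with $r_i$ bounded. Pass to a subsequence with $s_i\to s$ and $r_i\to r$. By (7),
$$r-v\otimes[x]\in\mathbb R\gamma'\oplus(U_{j-1}\otimes Y),\qquad r-v\otimes\frac{[x']}{\rho c_j(s)}\in\mathcal D\oplus(S_j\otimes Y).$$
Subtracting and using (6) gives (9).

*(c) Existence of passages.* Fix a small $y\in Y\setminus\{0\}$. Put $x=e_j\otimes y$ and $x'=\pm e_j'\otimes y$, with the sign of $c_j$ on $I_0$. Let $I\subset I_0$ be a compact interval around $s_0$ with $\gamma(I)\subset\operatorname{int}O$, and let $s\in I$. By irrationality, there are $n_i,n_i'\to\infty$ with $\mu^{n_i}\nu^{n_i'}\to1/|c_j(s)|$.

By (6) and (7), the manifolds $P^{-1}(X_p^+\oplus X_p^0)$ and $Q^{-1}(X_q^-\oplus X_q^0)$ are transversal at $\gamma(s)$, and $v\otimes y$ is tangent to both. Take a $C^1$ curve $w(t)$ in their intersection with $w(0)=\gamma(s)$ and $w'(0)=v\otimes y$. Set $w_i=w(\mu^{n_i})$.

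The displacement of $w_i$ from $\gamma(s)$ is $O(\mu^{n_i})$, and its $X_p^-$ and $X_q^+$ coordinates are exactly zero. The normal forms therefore give, uniformly in the indicated ranges,
$$F_p^{-n}P(w_i)=F_p^{-n}P(\gamma(s))+\mu^{n_i-n}x+o(1),\qquad l\le n\le n_i,$$
$$F_q^{n}Q(w_i)=F_q^{n}Q(\gamma(s))+\nu^{n-n_i'}x'+o(1),\qquad l\le n\le n_i'.$$
Thus $(w_i)$ is a passage with data $(x,x',1/|c_j(s)|)$. As $y$ is small, for large $i$ these formulas describe true orbit segments in $\mathcal K$. Their parts before time $-l$ and after time $l$ lie in compact subsets of $O_p$ and $O_q$ that do not depend on $s\in I$.

*(d) Proof of $(*)$.* If $H$ is close enough to the identity, it carries these segments to orbit segments whose corresponding parts still lie in $O_p$ and $O_q$, and $H(w_i)\in O$. So $(H(w_i))$ is a passage with data $(\tilde x,\tilde x',1/|c_j(s)|)$, where
$$\tilde x=\chi_pH\chi_p^{-1}(x),\qquad \tilde x'=\chi_qH\chi_q^{-1}(x').$$
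These two points do not depend on $s$, and $[\tilde x]\ne0$. By (b), $H(\gamma(s))=\gamma(\tilde s)$ for some $\tilde s\in I_0$, and
$$\frac{|c_j(\tilde s)|}{|c_j(s)|}=\frac{|[\tilde x']|}{|[\tilde x]|}.$$
Hence $\tau_j(\tilde s)-\tau_j(s)$ is constant on $I$, for both $j=3$ and $j=4$.

By the choice of $I_0$, the planar arc $(\tau_3,\tau_4)(I_0)$ is the graph, over one of the axes, of a function $\varphi$ with $\varphi''\ne0$. We have shown that a translation carries a subarc into this arc. But for $b\ne0$ the function $\varphi(t+b)-\varphi(t)$ is strictly monotone. The translation is therefore zero, and $\tilde s=s$. □

### Step 5. Desynchronization

Let $\mathcal N'$ be the set of $E\in\mathcal N$ for which $\tau_3-\tau_4$ takes at least two values when $h=h_0$. It is open by Lemma 3.5.

**Lemma 3.7** *There is an odd $C^\infty$ function $\hat g$ such that $E_*-\sum_ia_i\hat g(u_i)\in\mathcal N'$.*

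*Proof* Put $h=h_0$ and consider the two orbits through $\gamma(1)$ and $\gamma(\sqrt\lambda)$. Along either of them, write $\gamma(\lambda^ns)=(a_n,u_n)$ and $M_n=M[\lambda^ns]$.

*Available perturbations.* Since $\partial_a^2V>0$, the points $p$ and $q$ have different $u$-coordinates, and the $u$-part of $e_0$ is nonzero. By the expansion of $\gamma$ at zero, for all sufficiently negative $n$ the point $u_n$ is isolated from the $u$-coordinates of all other points of the two orbits, and from those of $p$ and $q$.

For such an $n$, add to $g$ a small odd function supported near $\pm u_n$, with zero value and gradient at $u_n$ and a prescribed Hessian there. Recall that $-u_n\notin\Omega$. Both orbits and the germs at $p,q$ are unchanged. By (2), the only change in the matrices along the two orbits is
$$M_n\mapsto M_n+t(0\oplus Z),\tag{10}$$
where $Z$ is any symmetric $d\times d$ matrix and $t$ is small.

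*Making the determinants nonzero.* Suppose that $\Delta_j=0$ on one of the orbits, for some $j\in\{2,3,4\}$. Then there are nonzero sequences $\ell_n\in U_j\cap S_j$ and $\ell_n^*\in U_j^\perp\cap S_j^\perp$ with
$$\ell_{n+1}=M_n\ell_n,\qquad \ell_n^*=M_n\ell_{n+1}^* .$$
By (2), as $n\to-\infty$,
$$M_n=\begin{pmatrix}1&b_n^{\mathsf T}\\b_n&C_n\end{pmatrix},\qquad b_n=\frac{u_{n+1}-u_n}{a_n}=\lambda^n(b+o(1)),\qquad C_n\to C_*,$$
where $b\ne0$ and $C_*$ is positive definite.

Let $n$ be very negative. If $\ell_n$ has zero $u$-part, then the $u$-parts of $\ell_{n+1}$ and $\ell_{n+2}$ are nonzero multiples of $b_n$ and of
$$b_{n+1}+C_{n+1}b_n=\lambda^n\big((\lambda I+C_*)b+o(1)\big)\ne0 .$$
So the $u$-part of $\ell_n$ vanishes for at most one of any three consecutive indices. The same holds for $\ell^*_{n+1}$, by the backward argument with $\lambda^{-1}I+C_*$. Hence there are an index $n$ and a symmetric $Z$ with $\langle\ell_{n+1}^*,(0\oplus Z)\ell_n\rangle\ne0$.

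Up to a nonzero factor, $\Delta_j$ is the determinant of the pairing $\langle\cdot,M_n\cdot\rangle$ between $S_j^\perp$ at time $n+1$ and $U_j$ at time $n$. Perturbation (10) does not change these two spaces. Since $\ell_{n+1}^*$ and $\ell_n$ are null vectors of the pairing, it increases the rank for small $t\ne0$. Sufficiently small perturbations do not decrease the other ranks. After finitely many of them, $\Delta_2\Delta_3\Delta_4\ne0$ on both orbits.

*Moving one clock.* On the first orbit, apply (10) with $0\oplus Z=e_3e_3^{\mathsf T}$. This is allowed because $e_3$ has zero $a$-component. Let $\Pi_{j,n}$ be the projection onto $U_j$ along $S_j$ at time $n$. Differentiating the determinant gives
$$\frac d{dt}\Big|_{t=0}\log|\Delta_j|=\operatorname{tr}\big(\Pi_{j,n}M_n^{-1}e_3e_3^{\mathsf T}\big).\tag{11}$$

By Lemma 2.4, the normalized products defining $\omega_j(s)$ converge to the operator $\omega_j(s)\langle e_1\wedge\dots\wedge e_j,\cdot\rangle$. Apply their transposes to $\eta_j(s)$ and use (4). This shows that suitable multiples of $\eta_j(\lambda^ns)$ tend to $\Delta_j(s)\,e_1\wedge\dots\wedge e_j\ne0$ as $n\to-\infty$. Therefore $\Pi_{j,n}$ tends to the orthogonal projection onto $\langle e_1,\dots,e_j\rangle$.

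It follows that (11) tends to $0$ for $j=2$, and to $\mu_3^{-1}$ for $j=3,4$. So the $t$-derivative of $\tau_3(1)$ has a nonzero limit, while that of $\tau_4(1)$ tends to zero. For very negative $n$, the perturbation changes $(\tau_3-\tau_4)(1)$ and leaves $(\tau_3-\tau_4)(\sqrt\lambda)$ unchanged. The two values can thus be made different. □

### Step 6. Genericity

For each admissible learning sequence $\mathcal L_*$, construct $\mathcal B,h_0,\mathcal N,\mathcal N'$ from $E_*=E_{\mathcal L_*}$. Let $\mathcal O$ be the union of the open sets $\{\mathcal L:E_{\mathcal L}\in\mathcal N'\}$.

Suppose that $E_{\mathcal L}\in\mathcal N'$. By Lemma 3.5, $W(h_0,s_0)\ne0$ for some $s_0$. The analytic function $h\mapsto W(h,s_0)$ then has only isolated zeros in $(0,2h_0)$. Let $\mathcal H$ consist of these zeros and the resonant steps. Step 3 and Lemma 3.6 give the two assertions of the theorem.

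For density, by Lemma 3.4 it suffices to approximate an admissible $\mathcal L_*$. By Lemmas 3.7 and 3.2, and the openness of $\mathcal N'$, we may take $\hat g(u)=\sum_l\zeta_l\sigma(u\cdot x_l)$. Let $E_{l,\pm}$ be the criterial function of the single example $(x_l,\pm1)$. Consider the affine family
$$E_t=\Big(1-\sum_{l,\pm}t_{l,\pm}\Big)E_*+\sum_{l,\pm}t_{l,\pm}E_{l,\pm}.$$
At $t_{l,\pm}=\pm\zeta_l/2$ it equals $E_*-\sum_ia_i\hat g(u_i)\in\mathcal N'$.

Hence, for some $s_0$, the analytic function $t\mapsto W(E_t,h_0,s_0)$ is not identically zero on the convex open set $\{t:E_t\in\mathcal N\}$, which contains $0$. It is therefore nonzero at arbitrarily small $t$ with positive rational coordinates. For such $t$, the potential $E_t$ lies in $\mathcal N'$ and is the criterial function of a learning sequence. These sequences tend to $\mathcal L_*$. Theorem 3.1 is proved. □

## 4 Practical Implications

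Let $\mathcal L\in\mathcal O$, and let $T>0$ lie outside the countable set $\{mh:m\ge1,\ h\in\mathcal H\}$. Compactify the learning process in any way that leaves it unchanged on $\mathcal B$. By Remark 1, for every $m>T/h_0$ the cascade $\psi_{T/m}^m$ is not conjugate to the time-$T$ map of any continuous flow. This covers the construction of Bielecki and Ombach (2011), once their radius is large enough. It does not contradict their theorem: the potentials we find belong to its exceptional set, which is thin among all potentials but is reached by generic data.

For the same learning sequences and $h\in(0,h_0)\setminus\mathcal H$, there is no exact modified equation. That is, no forward complete, locally Lipschitz vector field on the weight space has $\psi_h$ as its time-$h$ map on $\mathcal B$. The remainder in backward error analysis cannot be removed by allowing nongradient fields or a merely continuous change of coordinates.

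The result also applies to sampled data. The space $\mathfrak L$ is dense in the Wasserstein space of probability distributions with finite fourth moment, so $\mathcal O$ is the trace of an open and dense set of distributions. Empirical measures of independent samples converge almost surely in this space. For every distribution in that set, almost surely all sufficiently long samples therefore satisfy the conclusion of Theorem 3.1.

## 5 Concluding Remarks

Permutation symmetry makes it possible for coinciding neurons to travel robustly between two saddles. Along the connection constructed here, at least two ways of separating them change from stable to unstable. Each defines a clock, which every commuting map near the identity must locally shift by a constant. Generic data make the two clocks disagree between the integer times.

The theorem has definite limits. Density is obtained by lengthening the learning sequence, and the connection may lie at large weights; we do not claim density at a fixed length. The obstruction concerns orbits near a saddle connection, and it does not affect finite-time approximation by a flow. We have not determined whether the countable set of steps can be removed, nor treated biases, deeper networks, or Runge–Kutta methods of higher order.
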